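# The Limits of the Bumb–Kern Dual Ascent for the Multilevel Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ascent of Bumb and Kern approximates metric $k$-level facility location within a factor of 6, and within 12 under soft capacities. We construct instances whose optimum is $5-O(\log k/\sqrt k)$ times the value of the resulting dual solution. The same lower bound holds for the approximation ratio of every algorithm that opens only facilities fully paid by this ascent. Conversely, a new primal phase achieves $5-\Omega(1/\sqrt k)$ without capacities and 5 with soft capacities. For unbounded $k$, both factors can therefore be lowered to 5, and no further against this dual solution. With the original primal phase, the exact ratios are 6 and 7 for every $k\ge2$.

## 1 Introduction

In the multilevel facility location problem, every demand point must be served along a path of open facilities, one from each of $k$ levels. The cost to be minimized is the total length of these paths plus the cost of the open facilities. Throughout the paper, lengths are metric.

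Aardal, Chudak & Shmoys [ACS99] gave a 3-approximation by LP rounding, and Byrka & Rybicki [BR12] obtained smaller ratios for fixed $k$. Krishnaswamy & Sviridenko [KS12] showed that, under a standard complexity assumption, no ratio below 1.61 is possible for general $k$. Bumb & Kern [BK01] extended the primal-dual method of Jain & Vazirani [JV01] to $k$ levels. They proved a factor of 6, and a factor of 12 for soft capacities. Ageev [Ag02] and Ageev, Ye & Zhang [AYZ04] later found better combinatorial algorithms, reaching 3.27, by reducing to one level. The factor 6 reappears in the cost sharing scheme of Xu & Du [XD06].

The algorithm of [BK01] has two phases. A *dual ascent* produces a lower bound $v(D)$ on the optimum, together with a set of fully paid facilities. A *primal phase* then opens some of these facilities. For one level, the guarantee 3 of this scheme is tight [JV01]. We know of no larger lower bound for several levels. One might therefore hope that a better primal phase would bring the factor down to 3.

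We show that the limit is 5. Let $\rho_k$ be the supremum of $OPT/v(D)$ over uncapacitated $k$-level instances with $v(D)>0$. Our main result is

$$5-O\Big(\frac{\log k}{\sqrt k}\Big)\;\le\;\rho_k\;\le\;5-\frac1{52\sqrt k}\,.$$

The lower bound (Section 4) holds even with the LP optimum in place of $OPT$, so the loss is caused by the ascent and not by the relaxation. A variant of the construction gives the same lower bound on the true ratio of any primal phase that opens only fully paid facilities, whatever its running time. The upper bound (Section 5) is achieved by such a phase in polynomial time.

We also determine the exact ratios of the two original algorithms (Sections 3 and 6). For unbounded $k$ the results are as follows.

| | Proved in [BK01] | Exact ratio of the algorithm of [BK01] | Best ratio using fully paid facilities |
|---|---|---|---|
| No capacities | 6 | 6 | 5 |
| Soft capacities | 12 | 7 | 5 |

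These results concern the ascent of [BK01], and they do not improve the ratio 3 for the problem itself. The lower bounds do not cover algorithms that both open other facilities and are analysed against another bound. A factor $O(\log k)$ in the size of $5-\rho_k$ remains undetermined.

## 2 The Metric Multilevel Problem and Its Dual

Let $D$ be the set of *demand points*, and let $F=V_1\cup\dots\cup V_k$ be the set of *facilities*, partitioned into levels. Facility $u$ has opening cost $f_u\ge0$. All nodes are placed in a metric space with distance $c$.

A *path* $p=(u_1,\dots,u_l)$ has $u_m\in V_m$ for all $m$, and $P$ denotes the set of paths with $l=k$. We write $c(p)$ for the length of $p$ and $f(p)$ for its total opening cost. For $j\in D$ we put $c(jp)=c(j,u_1)+c(p)$. The problem is to choose paths $p_j\in P$, $j\in D$, minimizing

$$\sum_{j\in D}c(jp_j)+f\Big(\bigcup_{j\in D}p_j\Big).$$

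The minimum is denoted by $OPT$.

*Remark 1.* Several nodes may occupy the same location. Remark 2 explains how to avoid this in the examples.

If $p$ ends in $u$, the triangle inequality gives

$$c(jp)\le c(j,u)+2c(p). \tag{2.1}$$

This estimate also underlies the path reduction of [Ag02].

Let $C_{LP}\le OPT$ be the value of the path relaxation used in [ACS99, BK01]. Its dual has variables $v_j$ and $t_{uj}\ge0$. Writing $t_j(p)=\sum_{u\in p}t_{uj}$, the dual maximizes $v(D)=\sum_jv_j$ subject to

$$v_j\le c(jp)+t_j(p)\qquad(j\in D,\ p\in P), \tag{2.2}$$

$$\sum_{j\in D}t_{uj}\le f_u\qquad(u\in F). \tag{2.3}$$

A facility is *fully paid* if its constraint (2.3) is tight.

## 3 The Algorithm of Bumb and Kern

The ascent of [BK01] can be described in terms of signals.

- At time 0, each demand point $j$ emits a signal. It travels at unit speed to all facilities of level 1, from there to all facilities of level 2, and so on.
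- When the signal first reaches a facility $u$ that is not fully paid, it waits there, and $t_{uj}$ grows at unit rate. It leaves once $u$ is fully paid.
- The first time at which the signal leaves a facility of level $k$ is $v_j$. At that time $j$ is *connected*, and all its signals and payments stop.

The outcome $(v,t)$ is dual feasible [BK01] and does not depend on any tie-breaking.

Let $T_u$ be the first time at which $u$ is fully paid and has been reached by a signal, with $T_u=\infty$ if there is no such time. The second condition matters only when $f_u=0$. For a path $q=(u_1,\dots,u_l)$ put

$$T(q)=\max_{m}\big(T_{u_m}+c(u_m,\dots,u_l)\big),$$

where $c(u_m,\dots,u_l)$ is the length of the indicated segment. For $j\in D$ and $i\in V_k$, let $e_{ji}$ be the minimum of $\max\{c(jq),T(q)\}$ over the paths $q$ ending in $i$. Let $q_{ji}$ attain this minimum. Both can be computed level by level, by dynamic programming.

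Suppose $T_u<\infty$. If $u\in V_1$, put $A_u=\min_jc(j,u)$. Otherwise, let $A_u$ be the minimum of $T_{u'}+c(u',u)$ over the facilities $u'$ of the preceding level, and fix a minimizer as the *predecessor* of $u$. Following predecessors yields a path $p_u$ ending in $u$. The *neighborhood* of $u$ is

$$N_u=\{j\in D: t_j(p_u)>0\}.$$

**Lemma 1.** *Let $j\in D$, and let $u\in F$ satisfy $T_u<\infty$.*

*(i) $v_j=\min_{i\in V_k}e_{ji}$. In particular, a minimizer $i(j)$ satisfies $c(j,i(j))\le v_j$ and $T_{i(j)}\le v_j$.*

*(ii) If $t_{uj}>0$, then some path $q$ ending in $u$ has $T(q)=T_u$ and $c(jq)\le\min\{v_j,T_u\}-t_{uj}$.*

*(iii) We have $T(p_u)=T_u$, $\;c(p_u)\le T_u-t_j(p_u)$ and $t_j(p_u)\le v_j$.*

*(iv) If $j\in N_u$, then $c(j,u)\le T_u-t_j(p_u)$.*

*Proof.* Unless it is stopped, a signal of $j$ following $q$ leaves the last facility of $q$ at time $\max\{c(jq),T(q)\}$. This gives (i). In (ii), the signal arrives in $u$ at time $\min\{v_j,T_u\}-t_{uj}$, and we take for $q$ the path along which it arrives.

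Now let $p_u=(u_1,\dots,u_l)$ and $\omega_m=T_{u_m}-A_{u_m}$. No signal reaches $u_m$ before time $A_{u_m}$. Hence $\omega_m\ge0$, and $j$ pays for $u_m$ only during $[A_{u_m},T_{u_m}]$. These intervals have disjoint interiors, so $t_{u_mj}\le\omega_m$ and $t_j(p_u)\le v_j$. The definition of predecessors gives, for each $m$,

$$T_u=T_{u_m}+c(u_m,\dots,u_l)+\sum_{s>m}\omega_s .$$

This shows $T(p_u)=T_u$. Taking $m=1$ and using $T_{u_1}\ge\omega_1$ completes (iii). For (iv), take the first $m$ with $t_{u_mj}>0$, and note that $c(j,u_m)\le T_{u_m}-t_{u_mj}$ by (ii). □

The primal phase of [BK01] scans the facilities $i\in V_k$ with finite $T_i$ in nondecreasing order of $T_i$. It makes $i$ a *center* if $N_i$ is disjoint from the neighborhoods of all earlier centers. If $i$ is a center, the points $j$ with $i(j)=i$ are served along $p_i$. Otherwise they are served along $p_{i'}$, for an earlier center $i'$ with $N_i\cap N_{i'}\ne\emptyset$. The resulting cost is at most $6\,v(D)$ [BK01, Theorem 1].

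An example on the real line shows that this analysis is tight. Let $k\ge2$ and $0<\eta<1/20$.

- There are $m$ demand points at $0$. There are single demand points $g$, $j$, $s$ at $-1$, $\;2-2\eta$, $\;4-7\eta$, respectively.
- Level $k$ consists of facilities $z$, $i$, $i'$ at $-\frac12$, $\;1$, $\;3-4\eta$, with costs $\eta$, $2\eta$, $3\eta$, respectively.
- Each of the positions $0$, $1$, $2-2\eta$, $4-7\eta$ carries one facility of every level below $k$. All are free, except the level-1 facility $u$ at $0$, which costs $m(1-\eta)$.

Point $s$ reaches $i'$ at time $1-3\eta$, and $j$ reaches both $i$ and $i'$ at time $1-2\eta$. Both points get connected at time $T_{i'}=1-\eta$, by which time $j$ has paid $\eta$ towards $i$. The points at $0$ finish paying for $u$ at time $1-\eta$. They reach $i$ at time 1 and get connected at $T_i=1+\eta/m$. Finally, $g$ reaches $z$ through $u$ at time $3/2$, and $T_z=3/2+\eta$.

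The lower levels of $p_{i'}$ lie at $4-7\eta$, and those of $p_z$ lie at $0$. Thus $N_{i'}=\{j,s\}$ meets $N_i$, while $N_z$ consists of $g$ and the points at $0$. The centers are $i'$ and $z$. Each point at $0$ travels a distance of $5-10\eta$, and $u$ is opened, so the cost is at least $m(6-11\eta)$. Opening only the facilities at position 1 costs at most $m+6$. Letting $m\to\infty$ and $\eta\to0$, we obtain

**Theorem 1.** *For every $k\ge2$, the worst-case ratio of the uncapacitated algorithm of [BK01] is exactly 6.*

## 4 A Lower Bound for the Dual Ascent

The preceding example exploits only the primal phase. We now turn to a weakness of the ascent itself. A demand point can reach many facilities of one path by different routes, and then it pays for all of them simultaneously. A few points can therefore finish paying for a very expensive path in a short time. All other points then pass through it and stop with small dual values.

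Fix an integer $n\ge5$ and put

$$M=\lceil4\log_2n\rceil,\qquad B=n(M+1),\qquad L=4nB,\qquad W=2^MB .$$

Since $M\ge10$, we have $2^{M/2}\ge2(M+1)$. Together with $2^{M/2}\ge n^2$, this gives

$$2^M\ge2nB. \tag{4.1}$$

Let $k>ML$. Divide the levels $1,\dots,k-1$ into consecutive *blocks* $I_1,\dots,I_M$, each with at least $L$ levels.

The metric is the shortest path metric of a bipartite graph $H$ with unit edge lengths. It has three kinds of vertices.

- There is a *hub* for each string $h\in\{0,1\}^M$. It carries one facility of every level, and these form the *tower* of $h$. A facility with level in $I_r$ costs $2^{M-r}/n$. The facility of level $k$, called the *top*, costs $2^M/n$.
- There is a *site* of *rank* $r$ for each binary string of length $r$, where $0\le r\le M$. It is adjacent to the hubs that have this string as a prefix. It carries $2^{M-r}$ demand points and a free facility for every level in $I_1\cup\dots\cup I_r$.
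- Each hub has a *town*, adjacent to that hub only. It carries $B$ demand points and no facilities.

The towns contain $W$ demand points in total, and the sites contain $(M+1)2^M=W/n$.

**Lemma 2.** *In this instance,*

*(i) the ascent ends with $v_j\le1+2/n$ for all $j\in D$;*

*(ii) $C_{LP}\ge5W$.*

*Proof.* Flipping a fixed set of bit positions is an automorphism of the instance, and these automorphisms act transitively on the hubs. So all tops become fully paid at the same time $T^*$, and no point is connected earlier. Every demand point is adjacent to a hub. By Lemma 1(i), claim (i) will follow if every tower $q$ has $T(q)\le1+2/n$.

Fix a hub. It is adjacent to its town and to one site of each rank. All other demand points are at distance at least 3.

Suppose first that $T^*\ge1+1/n$. For $r\ge1$, the $2^{M-r}$ points of the adjacent site of rank $r$ reach every tower facility of block $I_r$ at time 1, using the free lower levels at their own site. So the whole tower below the top is fully paid by time $1+1/n$. By then, the $2^M$ points of rank 0 have reached the top. Hence $T^*\le1+2/n$, and $T(q)\le 1+2/n$.

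Suppose next that $T^*<1+1/n$. The adjacent sites of positive rank contain $2^M-1$ points, and these have paid less than $2^M/n$ towards the top. So a point of rank 0 or a point of the town reaches the top by time $T^*$. For such a point, the tower is the only route of length less than 3 to this top. Hence $T(q)\le T^*$. This proves (i).

For (ii), we give a feasible dual solution $(v^*,t^*)$ of value $5W$. All variables of points at sites are zero. A point $j$ in the town of $h$ has $v^*_j=5$ and makes the following payments:

- it pays 2 towards the top of $h$;
- for each $r$, it pays $2/L$ towards every facility of block $I_r$ at every hub that agrees with $h$ in the first $r-1$ bits.

A top receives $2B$, which is at most $2^M/n$ by (4.1). A hub facility of block $I_r$ receives $2^{M-r+1}\cdot B\cdot2/L=2^{M-r}/n$. Thus (2.3) holds.

To check (2.2), let $j$ lie in the town of $h$ and let $p\in P$. Joining consecutive nodes of $jp$ by shortest paths gives a walk in $H$ of length $c(jp)$. The walk ends in a hub, so its length is odd. Only lengths 1 and 3 need attention.

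If the length is 1, then $p$ is the tower of $h$, and $t^*_j(p)\ge2+2M\ge4$.

If the length is 3, the walk goes from the town to $h$, then to some vertex $x$, and then to a hub $h'$. If $h'=h$, then $p$ contains the top of $h$, so $t^*_j(p)\ge2$. If $h'\ne h$, then $x$ is a site of some rank $r<M$, and $h$ and $h'$ agree in the first $r$ bits. Neither $x$ nor the town has a facility of block $I_{r+1}$. So the facilities of $p$ in this block, of which there are at least $L$, all lie at $h$ or $h'$. Again $t^*_j(p)\ge2$. □

Lemma 2 yields

$$\frac{C_{LP}}{v(D)}\ge\frac5{(1+2/n)(1+1/n)}\ge5-\frac{15}n .$$

A small change turns this into a bound on the approximation ratio. Attach a new leaf to every town, by an edge of length $1+3/n$. Place a facility of every level at each new leaf, with positive opening costs that total at most $W/n$ over all leaves.

The ascent is over before any signal reaches a new leaf. So it runs as before, and no new facility is fully paid. A solution that uses only fully paid facilities is therefore a solution of the old instance, and it costs at least $5W$. On the other hand, opening all new facilities gives

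$$OPT\le W\Big(1+\frac3n\Big)+\frac Wn\Big(3+\frac3n\Big)+\frac Wn\le W\Big(1+\frac8n\Big).$$

The ratio between the two is at least $5-40/n$.

Finally, given a large $k$, take $n=\lfloor\sqrt k/(4\log_2k)\rfloor$. Then $M+1\le2\log_2k$, so $ML=4n^2M(M+1)<k$, as required. Since $2^M\le2n^4$, the instances have size polynomial in $k$. This establishes

**Theorem 2.** *For every sufficiently large $k$, there are metric $k$-level instances of size polynomial in $k$ with the following properties.*

*(i) On one instance, the ascent of [BK01] ends with $OPT\ge C_{LP}\ge\big(5-O(\log k/\sqrt k)\big)\,v(D)$.*

*(ii) On another, every solution that opens only facilities fully paid by this ascent costs at least $\big(5-O(\log k/\sqrt k)\big)\,OPT$.*

## 5 A Matching Primal Phase

We first change the choice of centers. As in the algorithm of Mettu & Plaxton [MP03], a candidate is discarded when something nearby has already been served.

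> INITIALIZE $C=\emptyset$.
>
> FOR each $i\in V_k$ with $T_i<\infty$, in nondecreasing order of $T_i$, add $i$ to $C$ if
>
> (a) $N_i\cap N_{i'}=\emptyset$ for all $i'\in C$, and
>
> (b) $v_j\ge\frac35T_i$ for all $j\in N_i$.

For the final set $C$ and any node $x$, put

$$\pi(x)=\min_{i\in C}\big(c(x,i)+2c(p_i)\big).$$

Then $\pi(x)\le c(x,x')+\pi(x')$ for all nodes $x,x'$. By (2.1), each demand point $j$ can be served at cost at most $\pi(j)$ along a path $p_i$ with $i\in C$.

We claim that $\pi(i)\le4T_i$ for every scanned facility $i$. We use induction along the scan, together with Lemma 1.

- If $i\in C$, then $\pi(i)\le2c(p_i)\le2T_i$.
- If (a) fails because of $i'$, then $c(i,i')\le T_i+T_{i'}$. Hence $\pi(i)\le T_i+3T_{i'}\le4T_i$.
- If (b) fails because of $j$, then $T_{i(j)}\le v_j<T_i$, so $i(j)$ was scanned earlier. Hence $\pi(j)\le v_j+4T_{i(j)}\le5v_j<3T_i$, and $\pi(i)\le T_i+\pi(j)\le4T_i$.

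The claim implies $\pi(j)\le5v_j$ for all $j\in D$. If $j\in N_i$ for a center $i$, then Lemma 1(iii), (iv) and condition (b) give the stronger bound

$$\pi(j)\le3\big(T_i-t_j(p_i)\big)\le5v_j-3t_j(p_i).$$

The centers have disjoint neighborhoods, and $f(p_i)=\sum_{j\in N_i}t_j(p_i)$. Summing over $D$, we find

$$\sum_{j\in D}\pi(j)+3\sum_{i\in C}f(p_i)\le5\,v(D). \tag{5.1}$$

This already gives the factor 5. To gain the term of order $1/\sqrt k$, we add a greedy augmentation step in the manner of Guha & Khuller [GK99] and Charikar & Guha [CG99].

Let $Q$ consist of the paths $q_{ji}$ with $e_{ji}<\infty$, together with all paths obtained from one of them by replacing an initial segment, ending in some facility $u$, by $p_u$. Then $|Q|\le(k+1)|D||V_k|$. All facilities on these paths are fully paid, and $p_{i(j)}\in Q$ for every $j$. For a set $S$ of paths, write $d_j=\min_{p\in S}c(jp)$.

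> INITIALIZE $S=\{p_i:i\in C\}$.
>
> WHILE some $p\in Q$ has $\sum_j\max\{0,\,d_j-c(jp)\}>2f(p)$, add $p$ to $S$.
>
> Serve each demand point $j$ along a path $p\in S$ with $c(jp)=d_j$.

Each path is added at most once. Define the *surplus* $z_j=5v_j-d_j\ge0$, and let $Z=\sum_jz_j$. The inequality $Z\ge2\sum_{p\in S}f(p)$ holds initially by (5.1), and every addition preserves it. So the final solution costs at most

$$5\,v(D)-Z/2. \tag{5.2}$$

From now on, $d_j$, $z_j$ and $Z$ denote the final values. The stopping rule gives

$$\sum_{j\in X}\big(d_j-c(jp)\big)\le2f(p)\qquad(p\in Q,\ X\subseteq D). \tag{5.3}$$

It remains to bound $Z$ from below. Put $\varepsilon=1/(20\sqrt k)$, and call $b\in D$ *critical* if $z_b<\varepsilon v_b$. For a critical point $b$, write $i=i(b)$ and $\sigma_j=v_b-c(j,i)$, and define

$$J_b=\{j\in D:\ e_{ji}\le v_b\ \text{ and }\ v_j+\sigma_j\ge\tfrac34v_b\},\qquad n_b=|J_b|.$$

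Note that $b\in J_b$, and that $\sigma_j\ge0$ for all $j\in J_b$.

**Lemma 3.** *Let $b$ be critical.*

*(i) Every $j\in J_b$ satisfies $v_j\le v_b\le1.7\,v_j$ and $c(b,j)\le2v_b$.*

*(ii) $\sum_{j\in J_b}z_j\ge0.65\,n_bv_b$.*

*(iii) For every $j\in J_b$ there is a path $p\in Q$ with $c(jp)\le\frac52v_b$ and $f(p)\le k\varepsilon n_bv_b$.*

*Proof.* Scale all costs so that $v_b=1$. Every $j\in D$ has $c(b,j)\le c(b,i)+c(i,j)\le2-\sigma_j$. Therefore

$$d_j\ge d_b-c(b,j)\ge3-\varepsilon+\sigma_j. \tag{5.4}$$

For $j\in J_b$ this gives $5v_j\ge d_j\ge2.95$. Also $v_j\le e_{ji}\le1$, so (i) follows.

Call a path $q\in P$ *timely* if it ends in $i$ and $T(q)\le1$. Call a facility $u$ *late* if it lies on a timely path and $T_u>3/4$. We need two observations.

(A) *If $u$ is late and $t_{uj}>0$, then $j\in J_b$ and $t_{uj}\le\sigma_j$.*

To see this, take the path from Lemma 1(ii) and continue it along a timely path through $u$. The continuation has length at most $1-T_u$. The resulting path $q$ is timely, and

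$$c(j,i)\le c(jq)\le\min\{v_j,T_u\}-t_{uj}+1-T_u\le1.$$

Thus $e_{ji}\le1$ and $\sigma_j\ge t_{uj}+\max\{0,T_u-v_j\}$. In particular $v_j+\sigma_j\ge T_u>3/4$, which proves (A).

(B) *If a timely path $p$ begins with $p_u$, where $T_u\le3/4$, then $d_j-c(jp)\ge4t_j(p_u)$ for all $j\in N_u$.*

Write $t=t_j(p_u)$. The part of $p$ from $u$ onwards has length at most $1-T_u$. Lemma 1(iv) therefore gives $\sigma_j\ge t$, so $d_j\ge3-\varepsilon+t$ by (5.4). By (2.1) and Lemma 1(iii), (iv),

$$c(jp)\le3(T_u-t)+1-T_u\le\tfrac52-3t.$$

This proves (B).

We now apply (5.3) to the timely path $p_i$, with $X=J_b\cup N_i$. Since $f(p_i)=\sum_{j\in X}t_j(p_i)$, we get

$$\sum_{j\in X}\big(d_j-c(jp_i)-2t_j(p_i)\big)\le0.$$

The values $T_u$ do not decrease along $p_i$. So $p_i$ consists of a possibly empty initial segment $p_u$ with $T_u\le3/4$, followed by late facilities. By (A), a point $j\in N_i\setminus J_b$ pays only for the initial segment. By (B), its term in the sum is then nonnegative. For $j\in J_b$, (2.1) and Lemma 1(iii) give $c(jp_i)\le3-\sigma_j-2t_j(p_i)$. Consequently

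$$\sum_{j\in J_b}(d_j-3+\sigma_j)\le0,\qquad\text{and, by (5.4),}\qquad\sum_{j\in J_b}\sigma_j\le\frac{\varepsilon n_b}2. \tag{5.5}$$

Each $j\in J_b$ has $v_j\ge\frac34-\sigma_j$, so

$$z_j\ge\tfrac34-4\sigma_j-(d_j-3+\sigma_j).$$

By (5.5), the sum of these surpluses is at least $(\frac34-2\varepsilon)n_b\ge0.65\,n_b$. This proves (ii).

For (iii), note that every late facility costs at most $\varepsilon n_b/2$, by (A) and (5.5). The path $q=q_{ji}$ is timely and has $c(jq)\le1$. If all its facilities are late, take $p=q$.

Otherwise, let $u$ be the last facility of $q$ with $T_u\le3/4$, and obtain $p\in Q$ by replacing the segment up to $u$ by $p_u$. By Lemma 1(iii) and (2.1), the path $p$ is timely, and $c(jp)\le c(jq)+2c(p_u)\le5/2$. The facilities after $u$ are late, so their total cost $R$ is at most $k\varepsilon n_b/2$. Observation (B) and (5.3) with $X=N_u$ give

$$4f(p_u)\le2\big(f(p_u)+R\big).$$

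Hence $f(p_u)\le R$ and $f(p)\le2R\le k\varepsilon n_b$. □

We now charge each critical point $b$ to the surplus in $J_b$. Fix $j\in D$, and let $K_j$ be the set of critical points $b$ with $j\in J_b$. By Lemma 3(i) and $1.1^6>1.7$, the set $K_j$ splits into at most six classes, within each of which the values $v_b$ differ by a factor of at most $1.1$.

In a class $K$, choose $b$ with $n_b$ smallest, and let $p$ be the path that Lemma 3(iii) provides for $b$ and $j$. Every $b'\in K$ satisfies

$$d_{b'}-c(b'p)\ge(5-\varepsilon)v_{b'}-2v_{b'}-\tfrac52v_b\ge\Big(\frac{2.95}{1.1}-\frac52\Big)v_b\ge\frac{v_b}6 .$$

By (5.3), $|K|\le12k\varepsilon n_b$, so $\sum_{b'\in K}1/n_{b'}\le12k\varepsilon$. Adding up the classes and using Lemma 3(ii), we get

$$0.65\sum_{b\text{ critical}}v_b\le\sum_{j\in D}z_j\sum_{b\in K_j}\frac1{n_b}\le72k\varepsilon Z.$$

The points that are not critical contribute at most $Z/\varepsilon$ to $v(D)$. Hence

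$$v(D)\le\Big(\frac1\varepsilon+\frac{72k\varepsilon}{0.65}\Big)Z\le26\sqrt k\,Z .$$

Substituting this into (5.2) gives

**Theorem 3.** *For every metric uncapacitated $k$-level instance, the above primal phase runs in polynomial time, opens only fully paid facilities, and returns a solution of cost at most*

$$\Big(5-\frac1{52\sqrt k}\Big)v(D).$$

*Together with Theorem 2, this shows that $\rho_k=5-k^{-1/2+o(1)}$ as $k\to\infty$.*

## 6 The Capacitated Version

With soft capacities, any number of copies of a facility $u$ may be opened. Each copy costs $f_u$ and serves at most $\kappa_u$ demand points. Bumb and Kern run their ascent with opening costs $\tilde f_u=f_u/2$, after adding a *toll* $\lambda_u=f_u/(2\kappa_u)$ to the length of every edge entering $u$ from below.

If $x\ge1$ points use $u$, then $\lceil x/\kappa_u\rceil$ copies are needed, and

$$\tilde f_u+\lambda_ux\;\le\;f_u\lceil x/\kappa_u\rceil\;\le\;2(\tilde f_u+\lambda_ux).$$

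The first inequality shows that $v(D)$ is a lower bound on the capacitated optimum. Write $\lambda(p)=\sum_{u\in p}\lambda_u$. The second inequality shows that a choice of paths $p_j$ has capacitated cost at most

$$\sum_{j\in D}\big(c(jp_j)+2\lambda(p_j)\big)+2\tilde f\Big(\bigcup_{j\in D}p_j\Big). \tag{6.1}$$

Distances are not doubled in (6.1). Mahdian, Ye & Zhang [MYZ03] exploit this for one level. Here the doubling of the tolls costs nothing either, because (2.1) already counts the path twice.

Indeed, Lemma 1 remains valid when path lengths include tolls, while $c(j,i(j))$ and $c(j,u)$ still denote the original distances. Its proof uses the triangle inequality only for $c$. Since $A_{u_1}\ge\lambda_{u_1}$, part (iii) becomes

$$c(p_u)+\lambda(p_u)\le T_u-t_j(p_u).$$

Choose the centers by rules (a) and (b), and redefine

$$\pi(x)=\min_{i\in C}\big(c(x,i)+2c(p_i)+2\lambda(p_i)\big).$$

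The proof of (5.1) applies unchanged, with $\tilde f$ in place of $f$. Serve each $j$ along the path $p_i$ attaining $\pi(j)$. By (2.1), $c(jp_i)+2\lambda(p_i)\le\pi(j)$. Hence (6.1) is at most $5\,v(D)$.

The original primal phase can be analysed in the same way. It serves $j$ along a path $p_{i'}$ with $T_{i'}\le v_j$ and $c(j,i')\le3v_j$, by Lemma 1(i) and (iv). So $c(jp_{i'})+2\lambda(p_{i'})\le5v_j$. The centers have disjoint neighborhoods and $t_j(p_i)\le v_j$, so their paths have total $\tilde f$-cost at most $v(D)$. Hence (6.1) is at most $7\,v(D)$.

For the lower bounds, take the earlier examples, double their opening costs, and let all capacities tend to infinity. The ascent then sees the original opening costs, and the tolls tend to zero.

In the example of Section 3, the comparisons that determine the centers, their paths and the assignment are all strict. So sufficiently small tolls do not change the outcome. The facility $u$ is used by $g$ and now costs $2m(1-\eta)$. The algorithm pays at least $m(7-12\eta)$, while the optimum is still at most $m+6$.

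In the example of Section 4, the tolls respect the symmetry. Let $\Lambda$ bound the total toll of a path, and take $\Lambda$ so small that $2\Lambda<1/n$ and $(2^M-1)(1/n+\Lambda)<2^M/n$. Repeating the proof of Lemma 2(i), with the two cases split at $1+1/n+\Lambda$, gives

$$v_j\le1+2/n+2\Lambda<1+3/n .$$

Every solution still costs at least $5W$. In the variant with the extra leaves, those leaves are still not reached, and the optimum is at most $W(1+9/n)$. So both parts of Theorem 2 carry over.

*Remark 2.* Adding a small $\delta>0$ to all distances between distinct nodes preserves the triangle inequality, and acts on the ascent like a toll $\delta$ at every facility. By the same arguments, all our lower bounds hold for instances in which no two nodes share a location.

We summarize the capacitated case.

**Theorem 4.** *Consider the metric multilevel problem with soft capacities, and the ascent of [BK01] with tolls $f_u/(2\kappa_u)$.*

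*(i) With the original primal phase, the worst-case ratio is exactly 7 for every $k\ge2$.*

*(ii) With centers chosen by rules (a) and (b) and the assignment above, the cost is at most $5\,v(D)\le 5\,OPT$ for every $k$.*

*(iii) For every $\rho<5$ and all sufficiently large $k$, no algorithm guarantees cost at most $\rho\,v(D)$, and no algorithm that opens only fully paid facilities guarantees cost at most $\rho\,OPT$.*
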